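# When Can a Recurrence Be Computed Like a Moving Sum?

Claude

*Autonomous unpublished manuscript*

### The Cost of Nondegenerate Rational and Analytic Windowed Recurrences

**Abstract.** A recurrence whose compositions have a fixed-size representation can be evaluated on a sliding window at constant cost per window. We prove converses, for exact computation and for recurrences whose Jacobian determinant in the state is not identically zero. A rational recurrence over $\mathbb C$, in any number of variables, has bounded arithmetic cost per window if and only if a rational encoding of the state turns it into matrix multiplication. With at most two state variables, the number of nonscalar multiplications and divisions per window of length $n$ is $O(1)$, $\Theta(\log n)$, or $\Theta(n)$, and we identify the three classes. For real analytic recurrences with independent initial values, streaming circuits with arbitrary $C^1$ gates of bounded fan-in need $\Omega(\log n)$ gates per window, unless the compositions depend on boundedly many parameters.

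## 1 Introduction

A moving sum costs a few additions per output, however long the window. Maslen and Rockmore [15] extend this to the *windowed recurrence*

$$y_i=f_{a_i}(f_{a_{i-1}}(\cdots f_{a_{i-n+1}}(x_{i-n})\cdots)).\tag{1}$$

Their method is to represent compositions of the maps $f_a$ by data of fixed size, and to pass that data to an algorithm such as Two Stacks or DEW. They give a large gallery of examples, remark that matrix multiplication accounts for most of them, and describe two recurrences for which the size of the data grows.

This leaves a basic question. When the method fails, is the recurrence expensive, or is there some other fast algorithm? An algorithm could share work between windows without composing any functions.

We study this question for exact computation of *nondegenerate* recurrences, meaning that $\det(\partial f/\partial x)$ is not identically zero. There are three main results.

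- **Constant cost means matrix multiplication (Theorem 5.3).** A rational recurrence has an arithmetic algorithm of bounded cost per window if and only if it has a matrix representation. Otherwise the cost tends to infinity with $n$. It is then $\Omega(\log n)$ if the compositions need unboundedly many parameters, or if some input acts as the identity.

- **A complete classification in at most two state variables (Theorem 7.3).** Such a rational recurrence needs $O(1)$, $\Theta(\log n)$, or $\Theta(n)$ nonscalar operations per window. The middle class consists of two explicit families, and we give an algorithm for each. Outside the first two classes, the naive algorithm is optimal up to a constant factor.

- **A converse for arbitrary operations (Theorem 8.2).** Suppose the compositions of a real analytic recurrence need unboundedly many parameters, and the $x_i$ are independent inputs. Then every streaming circuit needs $\Omega(\log n)$ gates per window, whichever $C^1$ functions of boundedly many arguments it uses as gates.

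The first two results cover algorithms that see all the data in advance and are designed separately for each $n$. The principle behind them is that the cost *per window* is at least the logarithm of the degree of the $n$-fold composition.

### Guide to the Reader

**Sections 2–4: Cost and Degree.** We define the cost, study how compositions grow, and prove the arithmetic lower bound.

**Sections 5–7: Classification.** We characterize constant cost, give the two logarithmic algorithms, and show that in two variables no other case has sublinear cost.

**Sections 8–9: Streaming and Related Work.** We treat analytic recurrences, and then discuss earlier work and the limits of the results.

## 2 Windowed Recurrences and Their Cost

### 2.1 Definitions

**Definition 2.1 (Rational Recurrence).** Let $A=\mathbb C^p$ and $X=\mathbb C^k$. A *rational recurrence in $k$ state variables* is a rational map $f\colon A\times X\dashrightarrow X$, written $f_a(x)$. We always assume that $f$ is nondegenerate. For a word $w=(a_1,\dots,a_n)$ we put $F_w=f_{a_n}\circ\cdots\circ f_{a_1}$.

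**Definition 2.2 (Cost per Window).** Regard the coordinates of the $a_i$ and $x_i$ as indeterminates. Consider straight-line programs that compute $y_n,\dots,y_{n+N-1}$ using $+,-,\times,\div$ and complex constants. Let $T(n,N)$ be the least number of operations. Let $M(n,N)$ be the least number of *nonscalar* operations, so that additions, subtractions, and multiplications by constants are free. Define

$$\tau(n)=\lim_{N\to\infty}\frac{T(n,N)}N,\qquad \mu(n)=\lim_{N\to\infty}\frac{M(n,N)}N .$$

By subadditivity, both limits exist and equal the infima over $N$. The naive algorithm gives $\mu(n)\le\tau(n)=O(n)$. Implied constants may depend on $f$.

### 2.2 Notes on Conventions

**Branching.** The lower bounds also hold for the worst-case cost of finite computation trees with equality or sign tests. Some path of such a tree is followed by a Zariski dense set of inputs, and that path is a straight-line program for the $y_i$.

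**Changes of coordinates.** A *change of coordinates* replaces $f_a$ by $\psi f_a\psi^{-1}$, where $\psi$ is a birational map of $X$ independent of $a$. This changes $\mu$ and $\tau$ by $O(1)$.

**Initial values.** Unless stated otherwise, the $x_i$ are independent inputs, as in [15, Chapter 6]. More generally, an *initial value rule* is a dominant rational map $\iota\colon A^s\dashrightarrow X$, used to set $x_i=\iota(a_{i-s+1},\dots,a_i)$. There are three common cases.

1. For independent initial values, append $x_i$ to $a_i$ and let $\iota$ be the projection.
2. For a sliding window $*$-product, take $f_a(x)=a*x$ and $x_i=a_i$.
3. For windows that all start from one state $x^*$, take $\iota(w)=F_w(x^*)$, provided this is defined and dominant on words of some length $s$.

**Generic words.** Fix a countable subfield of $\mathbb C$ over which $f$ is defined. A word is *generic* if its coordinates are algebraically independent over this subfield. The non-generic words of a given length lie in countably many hypersurfaces.

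## 3 The Growth of Function Compositions

### 3.1 Degrees

A dominant rational map $F$ of $X$ can be written in homogeneous coordinates as $(P_0:\dots:P_k)$, where the $P_j$ are forms of equal degree with no common factor. That degree is $\deg F$. The dominant maps of degree $d$ form an open subset $R_d$ of the projective space of such tuples.

Let $d_n=\deg F_w$ for a generic word of length $n$. Let $V_n\subseteq R_{d_n}$ be the closure of the set of these maps. It is the closure of the image of a rational map from $A^n$, so it is irreducible.

**Lemma 3.1.**

1. The limit $\rho=\lim d_n^{1/n}$ exists, and $d_n\ge\rho^n$.
2. If $\rho=1$, then $f_a$ is birational for generic $a$.
3. If each letter $a_j$ is generic, then $\deg(f_{a_n}\circ\cdots\circ f_{a_1})\le d_n$, even when the word is not generic.

*Proof.* Part 1 follows from $d_{m+n}\le d_md_n$. For part 2, let $e$ be the number of preimages of a general point under $f_a$. Bézout's theorem gives $e^n\le d_n^k$, so $e=1$.

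For part 3, choose homogeneous formulas $\Phi_a$ for $f_a$ that are polynomial in $a$. By Gauss's lemma, $\Phi_{a_n}\circ\cdots\circ\Phi_{a_1}=g_wP_w$ as polynomials in $w$ and $x$, where $g_w$ is a scalar factor and the tuple $P_w$ has degree $d_n$ in $x$. Specialize $w$. The left side remains nonzero because each factor is dominant. ∎

**Lemma 3.2 (Composition Is Generically Linear).** Let $\varphi$ be a dominant map with coprime homogeneous formulas $\Phi$, and let $Y\subseteq R_d$ be an irreducible subvariety. There are a dense open set $Y^\circ\subseteq Y$ and a form $g$ such that

$$\gcd(P_0\circ\Phi,\dots,P_k\circ\Phi)=g\qquad\text{for all }P\in Y^\circ .$$

Thus $F\mapsto F\circ\varphi$ is an injective morphism from $Y^\circ$ to some $R_{d'}$, given by $P\mapsto (P\circ\Phi)/g$.

*Proof.* Suppose an irreducible form $q$ divides every $P_j\circ\Phi$. Then $\Phi$ maps the hypersurface $q=0$ in $\mathbb C^{k+1}$ into the common zero set of the $P_j$, which has codimension at least two. Hence $q$ divides $\det D\Phi$. This determinant is nonzero, so there are finitely many possible $q$.

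For each $q$ and $m$, the condition that $q^m$ divide every $P_j\circ\Phi$ is linear in $P$. So the multiplicity of each $q$ in the gcd is constant on a dense open subset of $Y$. Injectivity holds because $\varphi$ is dominant. ∎

### 3.2 Parameter Counts

**Definition 3.3 (Parameter Count).** For a generic word $w$ of length $n$, let $\delta_n$ be the dimension of the span of the functions $x\mapsto\partial F_w(x)/\partial w_j$, where $w_j$ runs over the coordinates of $w$. Put $\delta_0=0$. We call $f$ *finite-dimensional* if $\delta_n$ is bounded.

We have $\delta_n=\dim V_n$. Indeed, a first-order change $P'$ in a coprime tuple $P$ leaves the map unchanged exactly when $P'$ is a constant multiple of $P$. So $\delta_n$ is the generic rank of $w\mapsto F_w\in R_{d_n}$.

Suppose $f$ has a representation of function composition in the sense of [15, Chapter 7], on a manifold $\Lambda$ and with smooth `lift`, `compose`, and `apply`. Then $\delta_n\le\dim\Lambda$ by the chain rule.

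**Lemma 3.4 (Bounded or Linear).** Either $\delta_n$ is eventually constant, or $\delta_n\ge n$ for all $n$.

*Proof.* Take a generic word $w$ of length $n+1$, and let $E_j$ be the span of the derivatives of $F_w$ with respect to its $j$th letter. For a subword $u=(a_i,\dots,a_j)$, write $F_w=H\circ F_u\circ G$. A derivative $\xi$ of $F_u$ gives the derivative $DH(F_u\circ G)\cdot(\xi\circ G)$ of $F_w$. By nondegeneracy this correspondence is injective, so

$$\dim(E_i+\dots+E_j)=\delta_{j-i+1}.$$

The spaces $E_1+\dots+E_n$ and $E_2+\dots+E_{n+1}$ both contain $E_2+\dots+E_n$. Hence $\delta_{n+1}+\delta_{n-1}\le2\delta_n$. The increments of $\delta_n$ therefore form a nonincreasing sequence of nonnegative integers. ∎

An input $a_0$ is *neutral* if $f$ is regular at $(a_0,x)$, with $f_{a_0}(x)=x$, for general $x$.

**Lemma 3.5 (Parameters and Degrees).**

1. If $f$ is not finite-dimensional, then $(k+1)(d_n+1)^k\ge n$.
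2. If $f$ is finite-dimensional and $\varphi=f_a$ with $a$ generic, then for some $m$ we have $d_{m+j}\le d_m\deg\varphi^j$ for all $j$.
3. If $f$ is finite-dimensional and has a neutral input, then $d_n$ is bounded.

*Proof.* For part 1, $n\le\delta_n\le\dim R_{d_n}\le(k+1)(d_n+1)^k$.

For the other parts, choose $m\ge1$ with $\delta_n=\delta_m$ for all $n\ge m$.

For part 2, the words $w$ for which $(a,w)$ is generic are dense, and $F_w\circ\varphi=F_{(a,w)}$. So Lemma 3.2 gives an injective morphism $V_n^\circ\to V_{n+1}$. For $n\ge m$ it is dominant, since the dimensions agree. Hence $F\circ\varphi^j\in V_{m+j}$ for general $F\in V_m$, and the inequality follows.

For part 3, let $n\ge m$ and $r\ge\delta_m$. Let $\Omega_n\subseteq(X\times X)^r$ be the closure of the image of

$$(w,z_1,\dots,z_r)\longmapsto\big((z_1,F_w(z_1)),\dots,(z_r,F_w(z_r))\big),\qquad w\in A^n.$$

It is irreducible, of dimension at most $kr+\delta_n$. Evaluation at $r$ suitable points is injective on a space of functions of dimension $\delta_m$, so $\dim\Omega_m=kr+\delta_m$. Padding words with $a_0$ gives $\Omega_m\subseteq\Omega_n$. Therefore $\Omega_m=\Omega_n$.

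Given $r$ pairs $(z,y)$, consider the linear equations $P_j(1,z)=y^{(j)}P_0(1,z)$, $1\le j\le k$, in an unknown tuple $P$ of forms of degree $d_m$. Having a nonzero solution is a closed condition on the pairs. It holds on $\Omega_m$, and hence on $\Omega_n$.

Fix a generic $w\in A^n$. The equations with $y=F_w(z)$ then have a nonzero solution for every finite set of points $z$ in a dense open set. The space of tuples is finite-dimensional, so one nonzero $P$ works for all these $z$. Thus $d_n\le d_m$. ∎

## 4 A Lower Bound for Arithmetic Algorithms

We use the following form of the degree bound.

**Theorem 4.1 (Strassen [17]; see [2, Chapter 8]).** Suppose $u_1,\dots,u_m\in\mathbb C(z_1,\dots,z_m)$ are algebraically independent. Then any straight-line program that computes them uses at least $\log_2[\mathbb C(z):\mathbb C(u)]$ nonscalar operations.

Adjacent windows share nearly all of their data. Nevertheless, their contributions to the field degree multiply.

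**Theorem 4.2 (Degree Bound per Window).** With independent initial values,

$$\mu(n)\ge\log_2 d_n .$$

With an initial value rule $\iota\colon A^s\dashrightarrow X$ that can be evaluated in $c$ nonscalar operations, $\mu(n)\ge(\log_2d_n-c)/s$.

*Proof.* The first statement is the case $s=1$, $c=0$ of the second.

*One window.* Let $w$ be a word of indeterminates, and let $E\supseteq\mathbb C(w)$ be a field over which the coordinates of $x$ are independent. Write $F_w=(P_1/P_0,\dots,P_k/P_0)$ in lowest terms. For a general linear form $\ell$ with complex coefficients, $\ell\circ F_w=P/P_0$ is in lowest terms and $\max(\deg P,\deg P_0)=d_n$.

In general linear coordinates $(t,\ell_1,\dots,\ell_{k-1})$ on $X$, these total degrees are also the degrees in $t$. By Gauss's lemma, $P$ and $P_0$ remain coprime in $E(\ell_1,\dots,\ell_{k-1})[t]$. Hence

$$\big[E(x):E\big(\ell_1(x),\dots,\ell_{k-1}(x),\ell(F_w(x))\big)\big]=d_n.\tag{2}$$

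*Many windows.* Consider a program for $N=rs$ windows. For $0\le j<r$, let $B_j$ be the set of coordinates of $a_{js-s+1},\dots,a_{js}$. Let $E_j$ be the field generated over $\mathbb C$ by the inputs later than $B_j$, and let $E_{-1}$ be the field generated by all the inputs. Thus $E_{j-1}=E_j(B_j)$.

Since $\iota$ is dominant, there is a subset $B_j'\subseteq B_j$ that completes the coordinates of $x_{js}$ to a transcendence basis of $\mathbb C(B_j)$. Put

$$U_j=B_j'\cup\{\ell_1(x_{js}),\dots,\ell_{k-1}(x_{js}),\ \ell(y_{js+n})\}.$$

The map taking $x_{js}$ to $y_{js+n}$ is defined over $E_j$. By (2) with $E=E_j(B_j')$, the set $U_j$ is a transcendence basis of $E_{j-1}$ over $E_j$, and $[E_{j-1}:E_j(U_j)]\ge d_n$.

Now consider the tower

$$E_{-1}\supseteq E_0(U_0)\supseteq E_1(U_0,U_1)\supseteq\dots\supseteq E_{r-1}(U_0,\dots,U_{r-1}).$$

The elements of $U_0,\dots,U_{j-1}$ are algebraically independent over $E_{j-1}$. So the step that introduces $U_j$ has degree $[E_{j-1}:E_j(U_j)]$, and the whole tower has degree at least $d_n^{\,r}$.

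With $cr$ further nonscalar operations, the program computes the generators of the last field. Theorem 4.1 gives $M(n,rs)+cr\ge r\log_2d_n$. ∎

**Example 4.3.** The recurrence $f_a(x)=x^2+a$ has $d_n=2^n$. So does the invertible recurrence $f_a(u,v)=(v,\,u+v^2+a)$. In both cases $\mu(n)=n$ exactly. The overlap between windows does not save a single multiplication.

## 5 Constant Cost and Matrix Multiplication

We write $[v]$ for the point of projective space determined by a nonzero vector $v$.

**Definition 5.1 (Matrix Representation).** A *matrix representation* of $f$ consists of rational maps

$$\varepsilon\colon X\dashrightarrow\mathbb C^r,\qquad\lambda\colon A\dashrightarrow GL_r(\mathbb C),\qquad\pi\colon\mathbb P^{r-1}\dashrightarrow X$$

such that $\pi[\varepsilon(x)]=x$ and $[\varepsilon(f_a(x))]=[\lambda(a)\varepsilon(x)]$ for general $a$ and $x$.

In the terminology of [15], `lift` is $\lambda$, `compose` is matrix multiplication, and `apply` is $(L,x)\mapsto\pi[L\varepsilon(x)]$. The next lemma is a linear form of Weil's regularization theorem [19], adapted to a family of maps. We give a direct proof.

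**Lemma 5.2 (Linearization).** If $d_n$ is bounded, then $f$ has a matrix representation.

*Proof.* Let $D=\max d_n$, and let $Z$ be the closure of $\bigcup_nV_n$ in the disjoint union $R_1\sqcup\dots\sqcup R_D$. Let $Z_1,\dots,Z_t$ be the irreducible components of $Z$ of largest dimension. Let $W_j$ be the span of all entries of all tuples in $Z_j$. Any dense subset of $Z_j$ gives the same span. Finally, let $W$ be the span of the products $h_1\cdots h_t$ with $h_j\in W_j$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ be a basis of $W$.

*The space $W$ is invariant.* Fix a generic $a$, and let $\Phi_a$ be coprime homogeneous formulas for $f_a$. The set $S_a=\{F_w:(a,w)\text{ is generic}\}$ is dense in $Z$, so it meets each $Z_j$ densely. Also $S_a\circ f_a\subseteq Z$.

Apply Lemma 3.2 to each $Z_j$, shrinking the sets $Z_j^\circ$ so that they are disjoint. The image $Z_j^\circ\circ f_a$ lies in $Z$, is irreducible, and has the same dimension as $Z_j$. It therefore contains a dense open subset of some $Z_{\sigma(j)}$. Composition with $f_a$ is injective, so $\sigma$ is a permutation.

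By the formula in Lemma 3.2, $W_j\circ\Phi_a=g_jW_{\sigma(j)}$ for some form $g_j$. Multiplying over $j$ gives

$$W\circ\Phi_a=g_1\cdots g_t\,W .$$

Hence $\varepsilon\circ\Phi_a$ is proportional to $L\varepsilon$ for some $L\in GL_r(\mathbb C)$.

*The matrix depends rationally on $a$.* Choose $\Phi_a$ polynomial in $a$. Proportionality of $\varepsilon\circ\Phi_a$ and $L\varepsilon$ is a homogeneous linear system in the entries of $L$, with coefficients polynomial in $a$. It has a nonzero solution for a dense set of $a$, so it has a nonzero solution $\lambda(a)$ over $\mathbb C(a)$. The entries of $\varepsilon$ are linearly independent over $\mathbb C(a)$, so $\lambda\varepsilon\ne0$. The entries of $\varepsilon\circ\Phi_a$ are also linearly independent, by dominance, so $\lambda$ is invertible.

*The state can be recovered.* By Lemma 3.1, the maps in $S_a$ are birational. So $Z_1$ contains a birational map $F=(P_0:\dots:P_k)$. Fix nonzero $h_j\in W_j$ for $j\ge2$. The forms $P_ih_2\cdots h_t$ lie in $W$, so $F$ is $[\varepsilon]$ followed by a linear projection. Let $\pi$ be this projection followed by $F^{-1}$. ∎

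**Theorem 5.3 (Characterization of Constant Cost).** For a nondegenerate rational recurrence in any number $k$ of state variables, the following are equivalent.

1. $f$ has a matrix representation.
2. $\tau(n)$ is bounded.
3. $\mu(n)$ is bounded along some infinite sequence of window lengths.
4. $d_n$ is bounded.

Suppose these fail, and that either $f$ is not finite-dimensional or $f$ has a neutral input. Then $\mu(n)\ge\frac1k\log_2n-O(1)$.

*Proof.* Assume 1. Then

$$y_i=\pi\big[\lambda(a_i)\cdots\lambda(a_{i-n+1})\,\varepsilon(x_{i-n})\big].$$

Two Stacks or DEW computes the matrix products with at most three matrix multiplications per window [15, Chapters 3–4]. The point in brackets is $[\varepsilon(y_i)]$, and the coordinates of $y_i$ are algebraically independent, so $\pi$ is defined there. This gives 2. Clearly 2 implies 3, and Lemma 5.2 shows that 4 implies 1.

Now suppose $d_n$ is unbounded. We show that $d_n\to\infty$, so that 3 fails by Theorem 4.2. If $\rho>1$, or if $f$ is not finite-dimensional, this follows from Lemma 3.1(1) or Lemma 3.5(1).

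Otherwise $\varphi=f_a$ is birational for generic $a$, and $\deg\varphi^n$ is unbounded by Lemma 3.5(2). Cantat and Xie [4, Theorem B] proved that, in characteristic zero, an unbounded degree sequence of a birational map tends to infinity. By Lemma 3.1(3), $d_n\ge\deg\varphi^n\to\infty$.

For the final statement, Lemma 3.5(3) shows that under either hypothesis $f$ is not finite-dimensional. Apply Lemma 3.5(1) and Theorem 4.2. ∎

**Remark 5.4.** The meta-algorithm of [15, Chapter 8] is therefore complete for constant cost among these recurrences. If any family of batch programs has bounded cost, then DEW, applied to matrices of a fixed size, gives a streaming algorithm of bounded latency on generic data.

## 6 Two Algorithms of Logarithmic Nonscalar Cost

### 6.1 Triangular Recurrences

Let $\bullet$ denote the fractional linear action of an invertible $2\times2$ matrix.

**Definition 6.1 (Triangular Recurrence).** A recurrence in two state variables is *triangular* if

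$$f_a(u,v)=\big(L(a)\bullet u,\ B(a,u)\bullet v\big),\qquad L\in GL_2(\mathbb C(a)),\quad B\in GL_2(\mathbb C(a,u)).$$

**Example 6.2.** The recurrence $f_a(u,v)=(u,\,uv+a)$ is an exponentially weighted moving sum in which each window has its own decay rate. It has $d_n=n+1$ and $\delta_n=n$, so its compositions have no smooth representation of fixed size.

Our tool is the accumulating remainder tree of Costa, Gerbicz, and Harvey [6], applied to polynomials.

**Lemma 6.3.** Let $C_1,\dots,C_m$ be $2\times2$ matrices of polynomials in $t$ of bounded degree, and let $t_1,\dots,t_m$ be given. All the matrices $(C_j\cdots C_1)(t_j)$ can be computed with $O(m\log m)$ nonscalar operations and $O(m\log^2m)$ operations in all. No nonscalar divisions are needed.

*Proof.* For polynomials of degree $O(d)$, multiplication and reduction modulo a monic polynomial take $O(d)$ nonscalar multiplications and $O(d\log d)$ operations in all [2, Chapter 2].

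Split $\{1,\dots,m\}$ into a balanced binary tree of intervals. Working up the tree, compute for each interval $I$ the ordered product $C_I$ of its matrices, and $q_I=\prod_{j\in I}(t-t_j)$.

Working down the tree, compute $H_I=(C_{\min I-1}\cdots C_1)\bmod q_I$. At the root this is the identity. If $I$ has children $I'<I''$, then

$$H_{I'}=H_I\bmod q_{I'},\qquad H_{I''}=C_{I'}H_I\bmod q_{I''}.$$

At leaf $j$, return $C_j(t_j)H_{\{j\}}$. Each level of the tree takes $O(m)$ nonscalar operations and $O(m\log m)$ operations in all. ∎

**Algorithm 6.4 (Triangular Windowed Recurrence).** Clear denominators and homogenize $B$, so that its second argument is a vector in $\mathbb C^2$. Write $x_i=(u_i,v_i)$. To compute the batch $y_n,\dots,y_{2n-1}$, proceed as follows.

**Step 1.** Choose a general constant matrix $G_0$, and compute $G_j=L(a_j)G_{j-1}$ for $1\le j<2n$.

**Step 2.** Compute the numbers $t_i=G_i^{-1}\bullet u_i$ for $0\le i<n$, and the polynomial matrices $C_j(t)=B\big(a_j,G_{j-1}\binom t1\big)$ for $1\le j<2n$.

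**Step 3.** Use Lemma 6.3 twice, the second time on transposes, to compute

$$K_i=(C_{n+i}\cdots C_{n+1})(t_i),\qquad K_i'=(C_n\cdots C_{i+1})(t_i),\qquad 0\le i<n.$$

**Step 4.** Return $y_{n+i}=\big(G_{n+i}\bullet t_i,\ (K_iK_i')\bullet v_i\big)$.

**Theorem 6.5.** A triangular recurrence has $\mu(n)=O(\log n)$ and $\tau(n)=O(\log^2n)$.

*Proof.* For general $G_0$, no $t_i$ is identically infinite. In the run that starts from $x_i$, the first coordinate at time $j$ is $(G_jG_i^{-1})\bullet u_i=G_j\bullet t_i$. So step $j$ of that run acts on the second coordinate by $C_j(t_i)$. This proves correctness. Steps 1, 2, and 4 take $O(n)$ operations, and Lemma 6.3 bounds Step 3. Divide by the batch length $n$. ∎

### 6.2 Halphen Recurrences

**Definition 6.6 (Halphen Recurrence).** A recurrence in two state variables is a *Halphen recurrence* if $f_a=\varphi$ does not depend on $a$, the map $\varphi$ is birational, and $\deg\varphi^n$ grows quadratically.

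Such a map preserves a pencil of curves of genus one, and some iterate preserves each member of the pencil ([8], [11]; see [18, Theorems 2.1 and 2.4]).

**Theorem 6.7.** A Halphen recurrence has $\tau(n)=O(\log n)$.

*Proof.* Let $t(x)$ be the parameter of the pencil, and let $E$ be the smooth generic member, a curve over $\mathbb C(t)$. Translations have finite index in the automorphism group of a curve of genus one. So some iterate $\sigma=\varphi^r$ acts on $E$ by a translation.

The map $\theta(z,x)=2z-x$ does not depend on a choice of origin, and is a morphism $E\times E\to E$ over $\mathbb C(t)$. We have

$$\sigma^{2m}(x)=\theta(\sigma^m(x),x).$$

Cover $E\times E$ by finitely many open sets on which $\theta$ is given by fixed formulas. For each $m$, one of these formulas is valid at $(\sigma^m(x),x)$ with $x$ indeterminate. So doubling $m$ takes $O(1)$ operations, as does increasing it by one. Binary exponentiation, followed by fewer than $r$ applications of $\varphi$, computes $\varphi^n(x)$ in $O(\log n)$ operations. ∎

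## 7 The Classification in One and Two Variables

The birational maps of $\mathbb P^2$ act by isometries on an infinite-dimensional hyperbolic space $\mathbb H$. This space is a hyperboloid in a Lorentzian vector space, and its boundary points are the isotropic lines. It has a base point $o$ with $\cosh\operatorname{dist}(o,go)=\deg g$. See [3] or [18, Section 2]. We collect the known results that we need.

**Theorem 7.1 (Known Results).**

1. ([3], [8], [11]; see [18, Theorem 2.1].) For a birational map $g$ of $\mathbb P^2$, the sequence $\deg g^n$ is bounded or grows linearly, quadratically, or exponentially. It grows exponentially exactly when $g$ is loxodromic on $\mathbb H$. If it grows linearly, then $g$ is conjugate to a triangular map.

2. ([7, Theorem 6.2.3].) A semigroup of isometries of $\mathbb H$ with unbounded orbits and no loxodromic element fixes a boundary point.

3. (Cantat, Urech [18, Lemma 2.5 and Theorem 1.3].) A group of birational maps of $\mathbb P^2$ with no loxodromic element satisfies one of the following.
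   - It has bounded degree.
   - It is conjugate to a group of triangular, or de Jonquières, maps.
   - It is conjugate into $\operatorname{Aut}(Y)$ for a Halphen surface $Y$. Such a surface is a blow-up of $\mathbb P^2$ at nine points, possibly infinitely near.
   - It is a torsion group.

4. ([18, Theorem 1.5].) A torsion group of birational maps of $\mathbb P^2$ is isomorphic to a subgroup of $GL_{48}(\mathbb C)$.

**Lemma 7.2.** Suppose $k=2$, the sequence $d_n$ is unbounded, and $\rho=1$. Then, after a change of coordinates, $f$ is triangular or Halphen.

*Proof.* By Lemma 3.1(2), the maps $f_a$ with $a$ generic are birational. Let $S$ be the semigroup and $\Gamma$ the group that they generate. If $g\in S$ is a product of $m$ generators, then $\deg g^j\le d_{mj}$ by Lemma 3.1(3). So $S$ has no loxodromic element. Its orbits are unbounded because $d_n$ is unbounded.

By Theorem 7.1(2), $S$ fixes an isotropic line, and hence so does $\Gamma$. The action on this line gives a homomorphism $\chi\colon\Gamma\to\mathbb R_{>0}$. An isometry fixing an isotropic line is loxodromic exactly when it scales that line nontrivially. Thus $\chi$ is trivial on $S$, hence on $\Gamma$, and $\Gamma$ has no loxodromic element.

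We apply Theorem 7.1(3). The first case is excluded.

In the second case, after a change of coordinates, $f_a$ is triangular for a dense set of $a$. The degrees in $u$ and in $v$ of the components of $f$ are unchanged by specializing $a$ in a dense open set. So $f$ is triangular.

We claim that in the other two cases $\Gamma$ is countable. For a torsion group, use Theorem 7.1(4). By the Jordan–Schur theorem, a torsion subgroup of $GL_{48}(\mathbb C)$ has an abelian subgroup of finite index. That subgroup is diagonalizable with roots of unity on the diagonal, so it is countable.

For $\Gamma\subseteq\operatorname{Aut}(Y)$, it suffices to show that the identity component of $\operatorname{Aut}(Y)$ is trivial, since there are only countably many components. Suppose it is not. As $Y$ is rational, this component is a linear algebraic group, and so contains a connected one-dimensional subgroup $G$.

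The group $G$ preserves every irreducible curve of negative self-intersection. By Rosenlicht's theorem on generic quotients, all but finitely many $G$-invariant irreducible curves move in a one-parameter family of orbit closures, and so have nonnegative self-intersection. Hence $Y$ has finitely many negative curves.

These curves span $\operatorname{Pic}(Y)$. Indeed, they include the components of the exceptional divisors and the strict transform of the line through the first two points blown up. So $\operatorname{Aut}(Y)$ acts on $\operatorname{Pic}(Y)$ through a finite group, and $\Gamma$ has bounded degree. This contradiction proves the claim.

The space $A$ is not a countable union of proper subvarieties. So if $\Gamma$ is countable, the rational map $a\mapsto f_a$ is constant, say $f_a=\varphi$. Then $d_n=\deg\varphi^n$, and Theorem 7.1(1) completes the proof. ∎

**Theorem 7.3 (Trichotomy).** Let $f$ be a nondegenerate rational recurrence in at most two state variables.

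1. If $f$ has a matrix representation, then $\mu(n)$ and $\tau(n)$ are $O(1)$.
2. If $f$ has no matrix representation, but is triangular or Halphen after a change of coordinates, then $\mu(n)=\Theta(\log n)$ and $\tau(n)=O(\log^2n)$.
3. In every other case, $\mu(n)$ and $\tau(n)$ are $\Theta(n)$.

With one state variable, case 1 holds if $f_a$ is fractional linear, and case 3 holds otherwise.

*Proof.* Case 1 is part of Theorem 5.3. For $k=1$ we have $d_n=d_1^{\,n}$, so the last sentence follows from Theorems 4.2 and 5.3. Let $k=2$.

In case 2, the upper bounds are Theorems 6.5 and 6.7. For the lower bound, note that $d_n$ is unbounded. If $f$ is not finite-dimensional, Lemma 3.5(1) gives $d_n=\Omega(\sqrt n)$. If it is, then $\deg f_a^n$ is unbounded for generic $a$, by Lemma 3.5(2). Theorem 7.1(1) and Lemma 3.1(3) then give $d_n=\Omega(n)$. Either way, Theorem 4.2 gives $\mu(n)=\Omega(\log n)$.

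In case 3, Lemmas 5.2 and 7.2 force $\rho>1$. Theorem 4.2 gives $\mu(n)\ge n\log_2\rho$, and the naive algorithm gives the upper bound. ∎

**Remarks 7.4.**

1. The theorem covers every scalar rational recurrence $z_i=g(a_i,z_{i-1},z_{i-2})$ in which $g$ depends on $z_{i-2}$.

2. Theorems 5.3 and 7.3 hold for every initial value rule, with $\frac1k$ replaced by $\frac1{ks}$ in the former. Every lower bound came from Theorem 4.2, and the algorithms remain valid for such rules. In particular, the theorems apply to sliding window $*$-products for nondegenerate rational operations, associative or not.

## 8 Streaming Algorithms with Arbitrary Operations

Extra operations can make a difference. The recurrence $f_a(x)=ax^2$ has $\mu(n)\ge n$, but on positive data it becomes linear after taking logarithms. We now show that, for streaming algorithms, no choice of smooth operations can make up for an unbounded parameter count.

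Let $A\subseteq\mathbb R^p$ and $X\subseteq\mathbb R^k$ be connected open sets, and let $f\colon A\times X\to X$ be real analytic and nondegenerate. The initial values are independent inputs. In this section, *generic* means outside a proper analytic subset. Definition 3.3 and the proof of Lemma 3.4 apply without change.

**Definition 8.1 (Streaming Circuit).** A *streaming circuit of fan-in $r$* is a finite acyclic circuit in which each node has a time.

- The coordinates of $a_i$ and $x_i$ are inputs at time $i$.
- Each gate applies an arbitrary real $C^1$ function to at most $r$ nodes of the same or earlier time.
- The coordinates of $y_i$ are gates at time $i$.

We require correctness only on some nonempty open set of inputs.

**Theorem 8.2 (Streaming Dichotomy).** Let $f$ be a nondegenerate real analytic recurrence with independent initial values.

1. Suppose $f$ is not finite-dimensional, and put $b=\lfloor\log_2n\rfloor$. Over any $2^b$ consecutive output times, a streaming circuit of fan-in $r$ has on average at least $b/(2r)$ gates per time step.

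2. Suppose $f$ is finite-dimensional. For every $n$ and every generic finite input sequence, there is a streaming circuit that is correct near that input. Its fan-in and its number of gates per time step are bounded in terms of $f$ alone.

*Proof.* For part 1, split the $2^b$ times into a complete binary tree of intervals. Let $I<J$ be sibling intervals of length $m$, so that $2m\le n$. We claim that at least $m$ wires run from nodes with time in $I$ to gates with time in $J$.

Write $a_I$ for the word indexed by $I$. For each $t\in J$, the window of $y_t$ contains $I$, so

$$y_t=H_t\big(F_{a_I}(z_t)\big),\qquad z_t=G_t(x_{t-n}),$$

where the compositions $G_t$ and $H_t$ do not involve $a_I$.

Fix generic values of the $a_i$. By nondegeneracy, the $m$ points $z_t$ can be chosen independently in nonempty open sets on which $DH_t(F_{a_I}(z_t))$ is invertible. By Lemma 3.4, the derivatives of $F_{a_I}$ span a space of analytic functions of dimension at least $m$. A nonzero analytic function cannot vanish on an open set. So we can choose the $z_t$ one at a time, each time raising the rank of evaluation on this space, until that rank is at least $m$.

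At the resulting input, the Jacobian $\partial(y_t)_{t\in J}/\partial a_I$ has rank at least $m$. By analyticity, the same holds on a dense set of inputs, and hence somewhere in the open set on which the circuit is correct.

Nodes earlier than $I$ do not depend on $a_I$. So the gates with time in $J$ depend on $a_I$ only through the wires from $I$ to $J$. The chain rule now proves the claim.

Each wire is counted for at most one sibling pair, and each of the $b$ levels contributes at least $2^{b-1}$ wires. Hence there are at least $b\,2^{b-1}/r$ gates.

For part 2, consider any interval $I$ of times. Choose $\delta_{|I|}$ functionals, each a coordinate of evaluation at a fixed point of $X$, that are independent on the span of the derivatives of $F_{a_I}$ at the given input. Let $\sigma_I(a_I)$ be the vector of their values on $F_{a_I}$.

Near the given input, $\sigma_I$ is a submersion. The kernel of the derivative of $a_I\mapsto F_{a_I}$ lies in $\ker d\sigma_I$ and has codimension at most $\delta_{|I|}$, so the two kernels are equal. Thus $F_{a_I}$ is constant on the local fibres of $\sigma_I$. If $s_I$ is a local analytic section of $\sigma_I$, then

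$$F_{a_I}=F_{s_I(\sigma_I(a_I))}.$$

It follows that, for adjacent intervals, $\sigma_{I\cup J}$ is an analytic function of $\sigma_I$ and $\sigma_J$. Likewise, $y_i$ is an analytic function of $x_{i-n}$ and the vector $\sigma_I$ of its window. DEW combines only adjacent intervals, does so at most three times per step, and never looks ahead [15, Chapters 4 and 9]. Running it on the vectors $\sigma_I$ gives the required circuit. ∎

Part 2 is local, and its gates may depend on the time and on the chosen input. It shows that the hypothesis of part 1 cannot be weakened in this model.

**Example 8.3 (A Recurrent Neuron).** Let $f_a(x)=\tanh x+a$, and let $z_j$ be the state after $j$ steps. By the chain rule, $\partial F_w/\partial a_j$ equals $\partial F_w/\partial a_1$ times $\prod_{1\le i<j}\cosh^2z_i$. A linear relation among these derivatives therefore has the form

$$c_1+\cosh^2(z_1)\,g(z_2)=0,\qquad g(z_2)=c_2+\cosh^2(z_2)\,(c_3+\cdots).$$

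Since $z_2=\tanh z_1+a_2$, analytic continuation gives $g(z)=c_1((z-a_2)^2-1)$ for all real $z$. But as $z\to+\infty$, the function $g$ is meromorphic in $e^{-2z}$, so it is bounded or grows exponentially. Hence $c_1=0$ and $g=0$.

By induction, every $c_j$ vanishes. So $\delta_n=n$, and streaming evaluation needs $\Omega(\log n)$ gates of bounded fan-in per window.

## 9 Summary and Related Work

### 9.1 Summary of Costs

For nondegenerate rational recurrences in at most two state variables, the costs per window are as follows.

| Recurrence, up to a change of coordinates | Nonscalar cost | Total cost | Algorithm |
|---|---|---|---|
| Has a matrix representation | $O(1)$ | $O(1)$ | Two Stacks or DEW |
| Triangular, with no matrix representation | $\Theta(\log n)$ | $O(\log^2 n)$ | Algorithm 6.4 |
| Halphen | $\Theta(\log n)$ | $\Theta(\log n)$ | Doubling |
| All others | $\Theta(n)$ | $\Theta(n)$ | Naive |

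### 9.2 Related Work and References

The formulation (1), the representation framework, and DEW are taken from Maslen and Rockmore [15], who also give the history of Two Stacks. Composition methods for parallel recurrences go back to Kogge and Stone [12]. For a recent use of the fractional linear case, see [9].

The closest earlier lower bound known to us is that of Kung [13]. He used degrees to limit the parallel speedup of nonlinear rational recurrences. That result concerns the depth needed for one value, whereas Theorem 4.2 concerns the total work for many overlapping windows. It rests on Strassen's theorem [17], whose classical application to multipoint evaluation has the same flavor. Ganardi, Hucke, König, Lohrey, and Mamouras [10] study a different sliding window trichotomy, for the space needed by regular languages.

The linearization of bounded groups of birational maps is classical; see Weil [19] and Blanc and Furter [1]. The structure theory in Section 7 is due to Gizatullin, Diller and Favre, Cantat, and Urech. Lonjou, Przytycki, and Urech [14] classify degree growth for finitely generated groups. Our families vary continuously, so we use Urech's theorem for arbitrary groups.

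The wire count in Section 8 follows the information transfer method of Pătraşcu and Demaine [16], which Clifford and Jalsenius [5] applied to streams. Here Jacobian rank takes the place of entropy.

### 9.3 What Is Not Covered

We do not claim a trichotomy for $k\ge3$. In those dimensions, for a finite-dimensional recurrence with $\rho=1$ and no matrix representation, we have proved that the cost tends to infinity but have given no rate. For triangular recurrences without a matrix representation, we determine the total cost only up to a factor of $\log n$. Degenerate recurrences, approximate computation, and recurrences involving $\max$, including Counter-Examples 33 and 34 of [15], lie outside our hypotheses.
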